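# Random Order with Limited Independence: Nearly Tight Dimension-Free Regret for Cumulative Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-order online optimization, an adversary fixes $T$ losses, which are then shuffled. If the losses are smooth and Lipschitz and their average is strongly convex, logarithmic regret is attainable in every dimension, even when no single loss is convex. We ask how much of the shuffle this requires. Suppose that the losses in any $k\ge2$ rounds are distributed as in a uniform shuffle, up to a total variation error that is a fixed power of $T$ and at most $1/T$. For every sufficiently large constant condition number $\kappa$, we construct such an order under which every algorithm has regret at least $T^{1-O(1/\sqrt\kappa)}/k-O(\log T)$ in high dimension. This holds with full information and unlimited memory. We also prove the dimension-free upper bounds $O(T/k+\log T)$ and $O(T^{1-\Omega(1/\sqrt\kappa)})$. Thus dimension-free poly-logarithmic regret at every constant $\kappa$ requires $k=T^{1-o(1)}$. For constant $k$, the lower bound holds in dimension polynomial in $T$, also for exactly $k$-wise uniform orders. If each loss is convex, $k=2$ already suffices for poly-logarithmic regret.

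## 1. Introduction

Garber, Korcia and Levy (2020) introduced a version of Online Convex Optimization in which an adversary selects the losses and a uniformly random permutation orders them. In this model curvature is needed only on average. When the cumulative loss is strongly convex, Online Gradient Descent has regret poly-logarithmic in $T$, although individual losses may be non-convex. For general smooth losses, their bound grows linearly with the dimension $d$.

Their proof uses little of the permutation. It cuts the sequence into blocks of length $\tilde O(\kappa^2d)$, where $\kappa$ is the condition number, and shows by a union bound that every block is strongly convex. The rest is deterministic. The theorem therefore holds whenever each block, viewed alone, is close to a uniform sample.

Sherman, Koren and Mansour (2021) removed the factor $d$ and obtained the optimal logarithmic rate in expectation. Their stability argument exchanges a past loss with a future one, and so uses the symmetry of the whole permutation. Later work on the model also assumes a uniform shuffle (Sachs et al., 2022; Bernasconi et al., 2025; Sakaue & Yoshida, 2026). One known guarantee thus needs only local randomness, and the other is dimension-free. Can a guarantee have both properties?

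We show that it cannot, whatever the algorithm. We model local randomness by almost $k$-wise independent permutations (Kaplan et al., 2009). A learner can always obtain regret about $T/k$ by training on the first $k-1$ losses and ignoring the rest. Our main result says that, for inverse-polynomial error and in high dimension, this is optimal up to a factor $T^{O(1/\sqrt\kappa)}$. That factor is not an artifact of the proof. A truncated accelerated method has regret $T^{1-\Omega(1/\sqrt\kappa)}$ already for $k=2$. So for small $k$ the condition number determines the exponent of $T$, and the regret is nearly linear.

Relaxations of uniform arrival order were studied by Kesselheim, Kleinberg and Niazadeh (2015). They showed that near-uniformity of triples already gives constant success probability in the secretary problem. We are not aware of an earlier lower bound for cumulative strongly convex losses under limited independence.

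On the technical side, we combine the chain quadratic of Nesterov (2004) with tensor powers. The resulting chain magnifies a tiny difference between two instances while keeping each average loss strongly convex. Storing combinatorial information in nearly orthogonal directions is an idea from lower bounds in stochastic convex optimization (Feldman, 2016).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Unless marked otherwise, norms are Euclidean for vectors and tensors, and spectral for Hessians. We abbreviate $h^\top\nabla^2f(w)h$ to $\nabla^2f(w)[h]$, and $\frac1T\sum_{i=1}^T$ to $\operatorname{avg}_i$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 2.1.** For $\kappa\ge1$, a *$\kappa$-instance* consists of a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most 1 and twice continuously differentiable losses $f_1,\dots,f_T$ such that, on $\mathcal K$,
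$$\|\nabla f_i\|\le1,\qquad\|\nabla^2f_i\|\le1,\qquad\nabla^2F\succeq I/\kappa,\quad\text{where }F=\operatorname{avg}_if_i.$$

This is the cumulative strong convexity assumption of Garber et al., with the other parameters normalized. We use three published results.

**Fact 2.2** (Johnson & Lindenstrauss, 1984). For $M$ points in a Euclidean space and $\zeta\in(0,1/2]$, some linear map into dimension $O(\zeta^{-2}\log M)$ preserves all their distances up to a factor $1\pm\zeta$.

**Fact 2.3** (Glaeser–Whitney extension; Daniilidis et al., 2018, Theorem 3.1). Suppose that points $q_y$ and vectors $g_y$ satisfy, for all $y,y'$,
$$|\langle g_y,q_{y'}-q_y\rangle|\le K\|q_y-q_{y'}\|^2,\qquad\|g_y-g_{y'}\|\le K\|q_y-q_{y'}\|.$$
Then some function with $7K$-Lipschitz gradient has value 0 and gradient $g_y$ at every $q_y$.

**Fact 2.4** (Lacoste-Julien et al., 2012). Let $F$ be $1/\kappa$-strongly convex on $\mathcal K$. After $n$ steps of projected stochastic gradient descent with unbiased gradients of norm at most 1 and suitable step sizes, a weighted average of the iterates has expected suboptimality at most $2\kappa/(n+1)$.

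## 3. Random Order with Limited Independence

An instance is fixed, and a permutation $\pi$ of $[T]$ is drawn from a distribution $\mu$. In round $t$ the learner picks $w_t\in\mathcal K$, and then sees the index $\pi(t)$ and the entire function $f_{\pi(t)}$. The learner may randomize and knows $T,\kappa,\mathcal K$ and $\mu$. Its regret is
$$\mathrm{regret}_T=\sum_{t=1}^Tf_{\pi(t)}(w_t)-\min_{w\in\mathcal K}\sum_{i=1}^Tf_i(w).$$

**Assumption 3.1** ($(k,\eta)$-uniform order). For all distinct rounds $t_1,\dots,t_k$, the law of $(\pi(t_1),\dots,\pi(t_k))$ is within total variation distance $\eta$ of the uniform law on $k$-tuples of distinct indices.

The model of Garber et al. is the case $k=T$, $\eta=0$.

**Main Results.** Table 1 compares our results with earlier ones.

*Table 1. Regret for a large constant $\kappa$ and $\eta=T^{-2}$. Lower bounds omit an additive $O(\log T)$. The second row follows from the proof of Garber et al., as explained in the introduction.*

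| Order | Losses | Regret | Source |
|---|---|---|---|
| Uniform | General | $O(\log T)$ | Sherman et al. |
| $(k,\eta)$, $k=\tilde\Theta(d)$ | Lipschitz Hessians | $\tilde O(d)$ | Garber et al. |
| $(k,\eta)$ | General, large $d$ | $\Omega(T^{1-O(1/\sqrt\kappa)}/k)$ | Theorem 3.2 |
| $(k,0)$, constant $k$ | General, $d=\mathrm{poly}(T)$ | $\Omega(T^{1-O(k/\sqrt\kappa)})$ | Corollary 3.3 |
| $(k,\eta)$, $k\ge2$ | General | $O(\min\{T/k+\log T,\ T^{1-\Omega(1/\sqrt\kappa)}\})$ | Theorem 3.4 |
| $(2,\eta)$ | Convex | $O(\log^3T)$ | Theorem 3.4 |

**Theorem 3.2.** There are universal constants $c,C>0$ such that the following holds. Let $\kappa\ge C$, $2\le k\le T$ and $0<\eta\le1/T$. There exist a dimension $d\le(\kappa^k/\eta)^C$, a set $\mathcal K\subset\mathbb R^d$ and a $(k,\eta)$-uniform order such that every algorithm, on some $\kappa$-instance over $\mathcal K$, has
$$\mathbb E[\mathrm{regret}_T]\ \ge\ \frac{c\,\eta^{C/\sqrt\kappa}}{\kappa^8}\cdot\frac Tk-C\log T.$$

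The error $\eta$ can be removed at a cost in the exponent.

**Corollary 3.3.** Let $\kappa\ge C$ and $2\le k\le T$. There is a $(k,0)$-uniform order such that every algorithm, on some $\kappa$-instance of dimension at most $(\kappa T)^{Ck}$, has
$$\mathbb E[\mathrm{regret}_T]\ \ge\ \frac{c\,T^{1-Ck/\sqrt\kappa}}{\kappa^8k}-C\log T.$$

So for constant $k$ and a large enough constant $\kappa$, the factor $d$ in the bound of Garber et al. cannot be replaced by any power of $\log d$. The next theorem gives the upper bounds.

**Theorem 3.4.** Let $\kappa\ge1$, $2\le k\le T$ and $0\le\eta\le1/T$. For each bound below there is an algorithm whose expected regret satisfies it on every $\kappa$-instance, in every dimension, under every $(k,\eta)$-uniform order:

- (a) $C\kappa^2(T/k+\log T)$;
- (b) $C\sqrt\kappa\,T^{1-c/\sqrt\kappa}$;
- (c) $C\kappa^2\log^3T$, provided each loss is convex on $\mathcal K$.

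Let $\eta\le1/T$ be a fixed power of $T$, and let $\kappa$ be a large constant. For $k=T^{o(1)}$, the optimal dimension-free regret is $T^{1-\Theta(1/\sqrt\kappa)}$. For $k=T^\beta$ with $0<\beta<1$, its exponent lies between $1-\beta-O(1/\sqrt\kappa)$ and $1-\beta$. Poly-logarithmic regret at every constant $\kappa$ therefore requires $k=T^{1-o(1)}$, and $k=T/\mathrm{polylog}(T)$ suffices.

Two questions remain open. Our hard instances have dimension exponential in $k$, and we do not determine the optimal dependence on $d$. For $\eta=0$, our lower bound is informative only when $k=O(\sqrt\kappa)$.

## 4. Proofs: Main Ideas and Techniques

This section is informal. Appendix A contains the complete proofs.

### 4.1. Proof sketch for the lower bound

The order picks one of $N$ sets $E_1,\dots,E_N\subset[T]$, each of size about $pT$ with $p=\mathrm{poly}(1/\kappa)$, and presents it first. The instance encodes a secret word $x=(x_1,\dots,x_N)$ whose symbols are $T$-bit strings. Loss $i$ may depend on all of $x_s$ when $i\notin E_s$, but only on its $i$th bit when $i\in E_s$.

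When $E_s$ comes first, the learner discovers $x_s$ one bit per round. Each loss rewards points that encode its own bit correctly. The learner misses half of these rewards, and a comparator encoding $x$ collects them all.

The difficulty is to make the rewards large while keeping the average loss strongly convex. Words differing in one symbol must be encoded far apart, and the average loss must lead to the right encoding. We do this in three steps.

*A weak signal.* Linear terms in the losses have an average of norm about $k^{-1/2}$. Changing one symbol moves it by a relative amount $Q^{-1/2}$, where $Q=\mathrm{poly}(1/\eta)$.

*Amplification.* The map $u\mapsto u^{\otimes3}$ triples small squared angles. After $\log_3Q$ applications, distinct words are at a constant angle. A chain with condition number $\kappa$ performs each application while shrinking the signal by a factor $1-O(1/\sqrt\kappa)$. This accounts for the factor $\eta^{O(1/\sqrt\kappa)}$.

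*Convexity on average.* The chain is convex along the directions belonging to any one word, but not across words. Each loss uses the chain only on the span of the words consistent with its information, and is strongly convex off that span. A direction orthogonal to the true word is available to only a $p$ fraction of the losses, so averaging removes the negative curvature.

### 4.2. Proof sketch for the upper bounds

With $k=2$, the first $n$ losses estimate the gradient at any fixed point to accuracy $n^{-1/2}$. We run an accelerated method on their average and compare it with the same method run on $F$. The discrepancy grows by a constant factor per step, so $\Theta(\log n)$ steps are safe. They achieve error $n^{-\Omega(1/\sqrt\kappa)}$. For convex losses, gradient steps are non-expansive and the discrepancy grows only additively.

## A. Analysis

### A.1. Orders with Limited Independence

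We begin with an estimate used in both the lower and upper bounds.

**Lemma A.1.** Let $\pi$ be $(k,\eta)$-uniform with $k\ge2$ and $\eta\le1/T$. Let $z_1,\dots,z_T$ be fixed vectors of norm at most 1, with mean $\bar z$. For every set $I$ of $n$ rounds,
$$\mathbb E\Big\|\frac1n\sum_{t\in I}z_{\pi(t)}-\bar z\Big\|^2\le\frac{12}n.$$

*Proof.* Expand the square. Each term $\langle z_{\pi(t)}-\bar z,z_{\pi(t')}-\bar z\rangle$ lies in $[-4,4]$. For $t\ne t'$ its mean is non-positive under the uniform order, hence at most $8\eta$ under $\pi$. The total is at most $4/n+8\eta$. ∎

The hard order comes from a random expander that attaches each position $s\in[N]$ to $m$ subsets of $[T]$, which we call pools.

**Lemma A.2.** Let $k\ge2$, $0<p\le1/8$, $0<\eta\le1/T$ and $T_0=\lfloor pT\rfloor$. Let $m,Q$ be integers with
$$k\le m\le T_0/2,\qquad N:=2^m\ge8(4/p)^k\eta^{-3},\qquad Q\ge64\eta^{-4}.$$
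There are pools $S_1,\dots,S_{mQ}\subset[T]$ of size $\lfloor T/(4m)\rfloor$, and for each $s\in[N]$ a set $\Gamma(s)\subset[mQ]$ and a set $E_s\subset[T]$ of size $T_0$, such that:

1. $E_s\cap S_\alpha=\emptyset$ whenever $\alpha\in\Gamma(s)$.
2. Each $i\in[T]$ lies in at most $Q$ pools.
3. $|\bigcup_{s\in J}\Gamma(s)|\ge\frac m2\min\{|J|,\lfloor Q/64\rfloor\}$ for all $J\subset[N]$.
4. The following order is $(k,\eta)$-uniform: draw $s\in[N]$ uniformly, list $E_s$ in uniformly random order, and then list its complement in uniformly random order.

*Proof.* Draw the pools independently and uniformly, and split them into $m$ groups of $Q$. Independently for each $s$, let $\Gamma(s)$ contain one uniform choice from each group. These pools cover at most $T/4$ indices. Let $E_s$ be a uniform $T_0$-subset of the uncovered indices. Property 1 holds by construction. We show that each other property fails with probability at most $1/4$.

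*Property 2.* The number of pools containing $i$ is binomial with mean at most $Q/4$. The failure probability is thus at most $T(e/4)^Q\le1/4$.

*Property 3.* It suffices to treat $|J|=h\le Q/64$. Reveal the $hm$ choices in turn. Each repeats an earlier choice with conditional probability at most $1/64$. So more than half are repeats with probability at most $2^{hm}64^{-hm/2}=4^{-hm}$. A union bound gives $\sum_{h\ge1}N^h4^{-hm}\le1/4$.

*Property 4.* Fix $k$ rounds, and let $Y$ be the tuple of indices appearing in them. Let $q_s$ be the density of $Y$ given $s$, relative to the uniform law on tuples, and put $q=\frac1N\sum_sq_s$. Norms and inner products of densities are taken in $L^2$ of the uniform law. First,
$$\|q_s\|^2\le\max q_s\le\big(T/(T_0-k)\big)^k\le(4/p)^k.$$

For $s\ne s'$, condition on $\Gamma(s)$, $\Gamma(s')$ and the $j$ pools they share. Let $Z$ be the union of those pools, so that $z:=|Z|\le jT/(4m)$. Now $E_s$ and $E_{s'}$ are independent, and by symmetry each is a uniform $T_0$-subset of $[T]\setminus Z$. The conditional mean of $\langle q_s,q_{s'}\rangle$ is therefore $\|q_Z\|^2$. Here $q_Z$ is the density of $Y$ under a uniform permutation conditioned to keep $Z$ out of the first $T_0$ rounds.

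We have $\|q_Z\|^2=\mathbb E\,q_Z(Y)$ under this conditioned law. Reveal the entries of $Y$ one at a time, which writes $q_Z(Y)$ as a product of $k$ likelihood ratios. At any step:

- Each unused index in $Z$ appears with probability at most $1/(T-T_0-k)\le2/T$, and its ratio is at most 2.
- The unused indices outside $Z$ are equally likely, so their ratio is at most $1+z/(T-k-z)\le1+2z/T$.

Each ratio thus has conditional mean at most $1+6z/T$. Since $k\le m$, we get $\|q_Z\|^2\le e^{6kz/T}\le5^j$.

The overlap $j$ is binomial with parameters $m$ and $1/Q$, so $\mathbb E\,5^j=(1+4/Q)^m\le1+8m/Q$. Using $m\le1/\eta$,
$$\mathbb E\|q-1\|^2\le8m/Q+(4/p)^k/N\le\eta^3/4.$$
The value of $\|q-1\|$ depends on the chosen rounds only through how many of them are at most $T_0$. There are at most $k+1\le1/\eta$ cases. By Markov's inequality, $\|q-1\|\le\eta$ in all of them with probability at least $3/4$. This norm bounds the total variation distance. ∎

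### A.2. A Chain of Tensor Powers

Fix $\varepsilon\in(0,1/2]$ and an integer $r\ge1$, and put
$$\rho=1-\varepsilon,\qquad\lambda=\varepsilon^2/2.$$
Given a Euclidean space $\mathcal H_0$, define $\mathcal H_{j+1}=\mathcal H_j^{\otimes3}$ and $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_r$. For a unit vector $u\in\mathcal H_0$, let $u_j=u^{\otimes3^j}$ and
$$\mathcal E(u)=\{(\tau_0u_0,\dots,\tau_ru_r):\tau\in\mathbb R^{r+1}\}.$$
The next lemma gives one function that behaves like a chain quadratic on all these subspaces at once.

**Lemma A.3.** There are a universal constant $C_1\ge1$, a smooth even function $\Phi$ on $\mathcal H$ and a number $\varphi^*$ with the following properties.

1. $\|\nabla^2\Phi\|\le C_1$ everywhere. For $g,g'\in\mathcal H$, put $D_j=\sum_{|l-j|\le1}\|g_l-g'_l\|$. Then $\|\nabla_j\Phi(g)-\nabla_j\Phi(g')\|\le C_1D_j$, and for all $\gamma\in\mathcal H$,
$$\big|\nabla^2\Phi(g)[\gamma]-\nabla^2\Phi(g')[\gamma]\big|\le\sum_jC_1\min\Big\{1,\frac{D_j}{\lambda\rho^j}\Big\}\|\gamma_j\|^2.$$
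2. For every unit $u$, $\nabla\Phi$ maps $\mathcal E(u)$ into itself, and $\Phi$ is $\lambda$-strongly convex on $\mathcal E(u)$.
3. For every unit $u$, we have $\Phi((\rho^ju_j)_j)=\varphi^*$, and for all $g\in\mathcal H$,
$$\Phi(g)\ge\varphi^*+\langle u,g_0-u\rangle+\tfrac\lambda2\|g_0-u\|^2.$$

*Proof.* **One link.** For a vector $a$ and an order-three tensor $b$ over the same space, define
$$P(a,b)=\sum_{i,j,l}a_ia_ja_lb_{ijl}+\sum_{i,j,l,m,n}a_ib_{ijl}b_{jmn}b_{lmn},\qquad R^2=\|a\|^2+\|b\|^2.$$
By Cauchy–Schwarz, each sum comes from a four-linear form of norm at most 1. In particular $|P|\le\|a\|\|b\|R^2$.

The polynomial $P$ does not depend on the choice of orthonormal basis. For a unit vector $v$,
$$P(\sigma v,\tau v^{\otimes3})=\sigma\tau(\sigma^2+\tau^2).$$
At such a point, $\nabla P$ lies in the plane spanned by $(v,0)$ and $(0,v^{\otimes3})$. To see this, take $v$ as the first basis vector. Every index in a monomial occurs in two different factors. So if three factors have all their indices equal to 1, the fourth does too.

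Let $\chi(R)=\int_0^R\arctan t\,dt$. For a large universal constant $C_0$, set
$$h(a,b)=-\frac{P(a,b)}{1+R^2}+C_0\chi(R).$$
This function is smooth and even, and its second and third derivatives are bounded independently of the dimension. For the first term, use the product rule: for $n\le3$, the $n$th derivatives of $P$ and $(1+R^2)^{-1}$ are $O((1+R)^{4-n})$ and $O((1+R)^{-2-n})$. For the radial term, a directional derivative involves only the span of the point and the direction. The claim thus reduces to $\mathbb R^2$, where these derivatives are continuous and vanish at infinity.

On the plane above,
$$h(\sigma v,\tau v^{\otimes3})=-\sigma\tau+\psi(\sigma,\tau),\qquad\psi=\frac{\sigma\tau}{1+R^2}+C_0\chi(R).$$
The Hessian of the first term of $\psi$ has norm $O(1/(1+R^2))$. The Hessian of $\chi(R)$ has eigenvalues $1/(1+R^2)$ and $(\arctan R)/R\ge1/(1+R^2)$. So $\psi$ is convex for large $C_0$, and its gradient is bounded. The bound on $|P|$ also gives
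$$h(a,b)\ge-\|a\|\|b\|+\psi(\|a\|,\|b\|).\tag{1}$$

**The chain.** Let $\delta_j=c\lambda\rho^j$ for a small constant $c$. Define the convex function
$$\Theta(\tau)=\rho\sum_{j<r}\delta_j^2\,\psi(\tau_j/\delta_j,\tau_{j+1}/\delta_j).$$
Put $\tau_j^*=\rho^j$ and $\nu_j=\rho^{-j}\partial_j\Theta(\tau^*)$. Since $\nabla\psi$ is bounded, $|\nu_j|\le\lambda$ for small enough $c$. Set
$$\Phi(g)=\frac12\sum_{j\le r}(1-\nu_j)\|g_j\|^2+\frac{\rho^2}2\sum_{j<r}\|g_j\|^2+\rho\sum_{j<r}\delta_j^2\,h(g_j/\delta_j,g_{j+1}/\delta_j).$$

Link $j$ involves only blocks $j$ and $j+1$. Its Hessian is bounded by $C$ and is $C/\delta_j$-Lipschitz. This proves item 1.

The gradient of each term of $\Phi$ maps $\mathcal E(u)$ into itself. The restriction of $\Phi$ to $\mathcal E(u)$ is
$$\varphi(\tau)=\frac12\tau_0^2+\frac12\sum_{j<r}(\tau_{j+1}-\rho\tau_j)^2+\Theta(\tau)-\frac12\sum_j\nu_j\tau_j^2.$$
The first two terms equal $\frac12\|(I-\rho S)\tau\|^2$, where $S$ is the shift, so their sum is $\varepsilon^2$-strongly convex. Hence $\varphi$ is $\lambda$-strongly convex, which proves item 2.

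Let $\varphi^*=\varphi(\tau^*)$. The choice of $\nu_j$ gives $\nabla\varphi(\tau^*)=(1,0,\dots,0)$. By (1) and strong convexity,
$$\Phi(g)\ge\varphi(\|g_0\|,\dots,\|g_r\|)\ge\varphi^*+(\|g_0\|-1)+\tfrac\lambda2(\|g_0\|-1)^2.$$
This exceeds the bound in item 3 by $(1-\lambda)(\|g_0\|-\langle u,g_0\rangle)\ge0$. ∎

### A.3. From the Chain to Cumulative Strong Convexity

Let $X=\Sigma^N$ for a finite alphabet $\Sigma$ with at least two symbols, and let $\mathrm{dist}$ be the Hamming distance. A *face* is the set of words that agree with a given word outside a set of *free* positions. Put
$$Q=3^r,\qquad B=20C_1,\qquad p=\big(\lambda^2/(64C_1)\big)^2.$$

**Lemma A.4.** There are a dimension $n\le(Q\log(2|X|)/\lambda)^C$ and unit vectors $\hat u_j(y)\in\mathbb R^n$, for $0\le j\le r$ and $y\in X$, satisfying
$$\big|\langle\hat u_j(y),\hat u_j(y')\rangle-e^{-3^j\mathrm{dist}(y,y')/Q}\big|\le1/Q.\tag{2}$$
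Write $w(x)=\big((1+1/B)\hat u_0(x),\ \rho\hat u_1(x),\dots,\rho^r\hat u_r(x)\big)$. For each face $L$ there is a smooth function $\ell_L$ on $(\mathbb R^n)^{r+1}$, and these functions satisfy:

1. $\nabla\ell_L(0)=0$, and $\|\nabla^2\ell_L\|\le B$ everywhere.
2. For $x\in L$ and all $w$,
$$\ell_L(w)-\ell_L(w(x))\ge\langle\hat u_0(x),w_0-w_0(x)\rangle+\tfrac\lambda4\|w_0-w_0(x)\|^2-1/Q.$$
3. Suppose that $L_1,\dots,L_T$ contain a common word $x$, and that each position is free in at most $pT$ of them. Then $\operatorname{avg}_i\nabla^2\ell_{L_i}(w)\succeq\frac\lambda4I$ whenever $\|w_j\|\le2\rho^j$ for all $j$.

*Proof.* Choose unit vectors $e(\sigma)$, $\sigma\in\Sigma$, with pairwise inner products $e^{-1/Q}$. Put $u_0(y)=\bigotimes_se(y_s)$ and $u_j(y)=u_0(y)^{\otimes3^j}$. Their inner products are exactly the exponentials in (2). Take $\Phi$ from Lemma A.3.

Let $\Lambda=2(r+1)$, and choose $\zeta>0$, with $1/\zeta$ polynomial in $Q\log(2|X|)/\lambda$, such that
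$$\omega:=20B\big(\Lambda\sqrt\zeta+\Lambda^3\zeta\log(2|X|)\big)\le p/Q^2.$$
By Fact 2.2 and normalization, there are unit vectors $\hat u_j(y)$ in the stated dimension whose inner products, for each $j$, are within $\zeta$ of those of the $u_j(y)$. This gives (2).

**Definition of $\ell_L$.** For $\xi=(\xi_0,\dots,\xi_r)$ with $\xi_j\in\mathbb R^{\{+,-\}\times X}$, define
$$(U\xi)_j=\Lambda\sum_y\big(\xi_j(+,y)-\xi_j(-,y)\big)u_j(y).$$
Define $\hat U$ in the same way from the $\hat u_j$. Then
$$\big|\langle(U\xi)_j,(U\xi')_j\rangle-\langle(\hat U\xi)_j,(\hat U\xi')_j\rangle\big|\le\Lambda^2\zeta\|\xi_j\|_1\|\xi'_j\|_1.\tag{3}$$
Let $\theta=2B\Lambda^2\zeta$, and let $\mathrm{Ent}(\xi)$ be the sum of $t\log t$ over the entries $t$ of $\xi$. We use a Moreau envelope with an entropy term:
$$\ell_L(w)=\frac B2\|w\|^2+\min_\xi\Big\{\Phi(U\xi)+\frac B2\|U\xi\|^2-B\langle\hat U\xi,w\rangle+\theta\,\mathrm{Ent}(\xi)\Big\}.\tag{4}$$
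Each $\xi_j$ ranges over the probability vectors on $\{+,-\}\times L$.

The objective is strongly convex in $\xi$, and the entropy keeps its minimizer in the relative interior. By the implicit function theorem, $\ell_L$ is smooth, and
$$\nabla^2\ell_L(w)[h]=B\|h\|^2+\min_\Delta\big\{\Xi(\Delta)-2B\langle\hat U\Delta,h\rangle\big\}.\tag{5}$$
Here $\Delta$ ranges over the tangent directions, and $\Xi$ is the Hessian form in $\xi$ at the minimizer. Writing $g=U\xi$ at the minimizer and applying Cauchy–Schwarz to the entropy term,
$$\Xi(\Delta)\ge\nabla^2\Phi(g)[U\Delta]+B\|U\Delta\|^2+\theta\sum_j\|\Delta_j\|_1^2.\tag{6}$$

**Item 1.** By (3) and (6), $\Xi(\Delta)\ge\frac B2\|\hat U\Delta\|^2$. So the minimum in (5) lies in $[-2B\|h\|^2,0]$. Exchanging the two signs shows that $\ell_L$ is even, so $\nabla\ell_L(0)=0$.

**Item 2.** By (3), the full objective in (4) is within $\omega/10$ of $\Phi(U\xi)+\frac B2\|w-\hat U\xi\|^2$. Choosing $\xi$ supported on $\{+,-\}\times\{x\}$ with $U\xi=(\rho^ju_j(x))_j$ gives
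$$\ell_L(w(x))\le\varphi^*+1/(2B)+\omega/10.$$

For arbitrary feasible $\xi$, put $b=(\hat U\xi)_0-\hat u_0(x)$ and $b'=w_0-w_0(x)$. Lemma A.3(3) and (3) give
$$\Phi(U\xi)\ge\varphi^*+\langle\hat u_0(x),b\rangle+\tfrac\lambda2\|b\|^2-\omega/10.$$
Also $w_0-(\hat U\xi)_0=b'-b+\hat u_0(x)/B$. The full objective is therefore at least
$$\varphi^*+\frac1{2B}+\langle\hat u_0(x),b'\rangle+\frac\lambda2\|b\|^2+\frac B2\|b'-b\|^2-\frac\omega5.$$
The two squares sum to at least $\frac\lambda4\|b'\|^2$. Subtracting proves item 2.

**Item 3.** Let $\mathcal E=\mathcal E(u_0(x))$, with orthogonal projection $\Pi$. The proof has three steps.

*Step 1: wrong directions are rare.* Let $V_{ij}=\operatorname{span}\{u_j(y):y\in L_i\}$, which contains $u_j(x)$. Let $R_{ij}$ be the projection onto $V_{ij}\cap u_j(x)^\perp$.

Write $u_j(y)=\bigotimes_se(y_s)^{\otimes3^j}$. In factor $s$, choose an orthonormal basis whose first vector is $e(x_s)^{\otimes3^j}$. Then $V_{ij}$ lies in the span of those product basis vectors that use the first vector at every non-free position of $L_i$. A product basis vector other than $u_j(x)$ qualifies for at most $pT$ indices $i$. Hence
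$$\operatorname{avg}_iR_{ij}\preceq pI.\tag{7}$$

*Step 2: the inner minimizers are close to $\mathcal E$ on average.* Fix $w$ as in the statement. We first lift it to $\mathcal H$. There is $\tilde w_j\in\mathcal H_j$ with $\|\tilde w_j\|\le\|w_j\|$ and
$$|\langle\hat u_j(y),w_j\rangle-\langle u_j(y),\tilde w_j\rangle|\le2\sqrt\zeta\quad\text{for all }y.\tag{8}$$
Indeed, by the minimax theorem, the smallest attainable worst-case error is
$$\max_{\|\beta\|_1\le1}\Big\{\Big\langle\sum_y\beta_y\hat u_j(y),w_j\Big\rangle-\|w_j\|\Big\|\sum_y\beta_yu_j(y)\Big\|\Big\}\le\sqrt\zeta\,\|w_j\|.$$

Let $g^\circ$ minimize $\Phi(g)+\frac B2\|g\|^2-B\langle g,\tilde w\rangle$ over $\mathcal E$. By Lemma A.3(2),
$$\nabla\Phi(g^\circ)+Bg^\circ=B\Pi\tilde w.\tag{9}$$
Since $\Phi$ is even and convex on $\mathcal E$, we have $\langle\nabla\Phi(g^\circ),g^\circ\rangle\ge0$, so $\|g^\circ\|\le\|\tilde w\|\le\Lambda$. Thus $g^\circ=U\xi^\circ$ for some $\xi^\circ$ supported on $\{+,-\}\times\{x\}$ that is feasible for every $L_i$.

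Let $\xi_i$ be the minimizer in (4) for $L_i$. Put
$$g_i=U\xi_i,\qquad b_{ij}=g_{ij}-g_j^\circ,\qquad D_{ij}=\sum_{|l-j|\le1}\|b_{il}\|.$$
The derivative of the objective at $\xi_i$ in the direction $\xi_j^\circ-\xi_{ij}$ of block $j$ is zero. By convexity, the entropy contributes at most $\theta\log(2|X|)$ to this derivative. With (8), this gives
$$\langle\nabla_j\Phi(g_i)+Bg_{ij}-B\tilde w_j,\ b_{ij}\rangle\le4B\Lambda\sqrt\zeta+\theta\log(2|X|)\le\omega.$$
Subtract (9), and use $b_{ij}\in V_{ij}$ and Lemma A.3(1):
$$B\|b_{ij}\|^2\le\big(C_1D_{ij}+B\|R_{ij}\tilde w_j\|\big)\|b_{ij}\|+\omega.$$
It follows that
$$\|b_{ij}\|\le D_{ij}/20+\|R_{ij}\tilde w_j\|+\sqrt\omega.$$

Let $M=\max_j\rho^{-j}\operatorname{avg}_i\|b_{ij}\|$. Since $\rho\ge1/2$, we have $\operatorname{avg}_iD_{ij}\le4M\rho^j$ and $\sqrt\omega\le\sqrt p\,\rho^j$. By (7), $\operatorname{avg}_i\|R_{ij}\tilde w_j\|\le2\sqrt p\,\rho^j$. So $M\le M/5+3\sqrt p$, and $M\le4\sqrt p$. The numbers $e_{ij}=C_1\min\{1,D_{ij}/(\lambda\rho^j)\}$ therefore satisfy
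$$e_{ij}\le C_1,\qquad\operatorname{avg}_ie_{ij}\le16C_1\sqrt p/\lambda=\lambda/4.\tag{10}$$

*Step 3: averaging the Hessians.* Fix $h$, and let $\Delta_i$ attain the minimum in (5) for $L_i$. Split $\gamma_i=U\Delta_i$ into its components $\gamma_i^\parallel\in\mathcal E$ and $\gamma_i^\perp\in\mathcal E^\perp$. Bars denote averages over $i$.

Since $\nabla\Phi$ preserves $\mathcal E$, the symmetric operator $\nabla^2\Phi(g^\circ)$ preserves both $\mathcal E$ and $\mathcal E^\perp$. It is at least $\lambda$ on the first and at least $-C_1$ on the second. By (6) and Lemma A.3(1),
$$\Xi_i(\Delta_i)\ge\sum_j\Big[(B+\lambda-e_{ij})\|\gamma_{ij}^\parallel\|^2+(B-2C_1)\|\gamma_{ij}^\perp\|^2+\theta\|\Delta_{ij}\|_1^2\Big].$$
We average the three terms separately.

- We have $e_{ij}\|\gamma_{ij}^\parallel\|^2\le2e_{ij}\|\bar\gamma_j^\parallel\|^2+2C_1\|\gamma_{ij}^\parallel-\bar\gamma_j^\parallel\|^2$. By the variance identity and (10), the first term averages to at least $(B+\lambda/2)\|\bar\gamma_j^\parallel\|^2$.
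- Since $\gamma_{ij}^\perp=R_{ij}\gamma_{ij}^\perp$, Cauchy–Schwarz and (7) give $\|\bar\gamma_j^\perp\|^2\le p\operatorname{avg}_i\|\gamma_{ij}^\perp\|^2$. So the second term averages to at least $(B+\lambda/2)\|\bar\gamma_j^\perp\|^2$.
- By convexity, the third term averages to at least $\theta\|\bar\Delta_j\|_1^2$.

By (3) and the choice of $\theta$, we conclude that $\operatorname{avg}_i\Xi_i(\Delta_i)\ge(B+\lambda/2)\|\hat U\bar\Delta\|^2$. Substituting in (5) and completing the square,
$$\operatorname{avg}_i\nabla^2\ell_{L_i}(w)[h]\ge\Big(B-\frac{B^2}{B+\lambda/2}\Big)\|h\|^2\ge\frac\lambda4\|h\|^2.\qquad∎$$

### A.4. Proof of Theorem 3.2

**Parameters.** Let $\varepsilon=C_2/\sqrt\kappa$, where the universal constant $C_2$ is fixed below, and assume $\kappa\ge4C_2^2$. Then $\lambda=\Theta(1/\kappa)$ and $p=\Theta(\kappa^{-4})$. Let $Q=3^r$ be the least power of 3 that is at least $64\eta^{-4}$. Put
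$$m=\big\lceil\log_2\big(8(4/p)^k\eta^{-3}\big)\big\rceil,\qquad N=2^m,\qquad T_0=\lfloor pT\rfloor.$$
Then
$$k\le m\le C\big(k\log\kappa+\log(1/\eta)\big)\le C\kappa k\,\eta^{-1/\sqrt\kappa}.\tag{11}$$

If $m>T_0/2$, then $T\le C\kappa^4m$, and (11) makes the claimed bound non-positive for suitable constants. Identical losses $w^2/2$ on $[0,1]$ in uniform order then suffice. Otherwise, take the order from Lemma A.2.

Apply Lemma A.4 with $\Sigma=\{0,1\}^T$. We write $x_{s,i}$ for bit $i$ of the symbol $x_s$. Let $L_i(x)$ be the face through $x$ whose free positions are $\{s:i\in E_s\}$. Each position is free in exactly $T_0\le pT$ of these faces.

**The weak signal.** For a pool index $\alpha$, let $y|_\alpha$ be the restriction of $y$ to the positions $s$ with $\alpha\in\Gamma(s)$. Take orthonormal vectors $e_{\alpha,\sigma}$, one for each pool and each possible restriction, and set
$$z_i(y)=\frac1{2\sqrt Q}\sum_{\alpha:\,i\in S_\alpha}e_{\alpha,\,y|_\alpha},\qquad\bar z(y)=\operatorname{avg}_iz_i(y).$$
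Lemma A.2(2) gives $\|z_i(y)\|\le1/2$. In $\bar z(y)$, all pools have the same coefficient, which is at least $1/(16m\sqrt Q)$. By Lemma A.2(3),
$$\|\bar z(y)-\bar z(y')\|^2\ge\frac cm\min\{\mathrm{dist}(y,y')/Q,\ 1\}.\tag{12}$$
Using Fact 2.2, map these vectors linearly into dimension $O(\log(T|X|))$, and keep the same names. Now $\|z_i(y)\|\le1$, and (12) holds with a smaller constant.

**Feeding the signal into the chain.** By (2), $\|\hat u_0(y)-\hat u_0(y')\|^2\le4\min\{\mathrm{dist}(y,y')/Q,1\}$. Take $A=c\lambda/\sqrt m$ with $c\le1$ small enough that, by (12),
$$A\|\hat u_0(y)-\hat u_0(y')\|\le\tfrac\lambda{112}\|\bar z(y)-\bar z(y')\|.$$
Consider the points $q_y=(\bar z(y),Aw_0(y))$ and the vectors $g_y=(0,-A\hat u_0(y))$. Since the $\hat u_0(y)$ are unit vectors,
$$|\langle g_y,q_{y'}-q_y\rangle|\le A^2\|\hat u_0(y)-\hat u_0(y')\|^2.$$
So Fact 2.3 applies with $K=\lambda/112$. Convolve the extension with a sufficiently narrow symmetric mollifier. This gives a smooth $\Psi$ with $\|\nabla^2\Psi\|\le\lambda/16$ and $\|\nabla\Psi(q_y)\|\le1$, such that for all $q$ and $y$,
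$$\Psi(q)-\Psi(q_y)\ge\langle g_y,q-q_y\rangle-\tfrac\lambda{32}\|q-q_y\|^2-1/Q.\tag{13}$$

**The rewards.** Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1/5,1/5]$ with $\phi(0)=1$. Let $\beta=c\lambda A^2\rho^{2r}$, and define
$$b_i^x(w_r)=\beta\sum_{y:\ y_{s,i}=x_{s,i}\text{ for all }s}\phi\Big(\Big\|\frac{w_r}{A\rho^r}-\hat u_r(y)\Big\|^2\Big).$$
By (2), the vectors $\hat u_r(y)$ are more than 1 apart, so the bumps of distinct words have disjoint supports. Hence $0\le b_i^x\le\beta$, and $\|\nabla^2b_i^x\|\le\lambda/16$ for small enough $c$.

**The instance.** On $\mathcal K=\{(v,w):\|v\|\le1,\ \|w_j\|\le2A\rho^j\text{ for all }j\}$, define
$$f_i^x(v,w)=\tfrac12\|v-z_i(x)\|^2+A^2\ell_{L_i(x)}(w/A)+\Psi(v,w_0)-b_i^x(w_r).$$
Since $\log_2|X|=NT$ and $T\le1/\eta$, the dimension is at most $(\kappa^k/\eta)^C$.

On $\mathcal K$ we have $\|w\|^2\le4A^2/\varepsilon\le1$, so the diameter is at most 3. By Lemma A.4(1) and the bounds above, gradients and Hessians are bounded on $\mathcal K$ by a constant $C_3$ that does not depend on $\varepsilon$. By Lemma A.4(3), the average Hessian is at least $\lambda/4-\lambda/16-\lambda/16=\lambda/8$.

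The functions $f_i^x(3\,\cdot)/(9C_3)$ on $\mathcal K/3$ thus form a $\kappa$-instance once we set $C_2^2=16C_3$. This rescaling changes the regret by a constant factor, so we continue with $f_i^x$.

We will use one property of how the losses depend on $x$:

> If $i\in E_s$, then $f_i^x$ depends on the symbol $x_s$ only through the bit $x_{s,i}$.

Indeed, position $s$ is free in $L_i(x)$. By Lemma A.2(1), no pool containing $i$ is in $\Gamma(s)$, so $z_i(x)$ does not involve $x_s$. Finally, $\Psi$ does not depend on $x$, and $b_i^x$ uses only the $i$th bit of each symbol.

**The regret.** We compare with the point $o=(\bar z(x),Aw(x))\in\mathcal K$, at which every reward equals $\beta$. Add the bounds of Lemma A.4(2) and (13). Their linear terms cancel, and the quadratic terms in $w_0$ have a non-negative sum. Dropping the argument $x$, we obtain
$$f_i(v,w)-f_i(o)\ \ge\ \underbrace{\tfrac14\|v-\bar z\|^2+\langle\bar z-z_i,v-\bar z\rangle}_{\text{(I)}}+\underbrace{\beta-b_i(w_r)}_{\text{(II)}}-\frac2Q.$$
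Draw $x\in X$ uniformly, independently of the order.

For (I) in round $t$, let $I_t=\{t,\dots,T_0\}$ if $t\le T_0$, and $I_t=\{t,\dots,T\}$ otherwise. Condition on $x$, on $s$, on the earlier indices and on the learner's randomness. Then the learner's point and the set $\pi(I_t)$ are fixed, and $\pi(t)$ is uniform on that set. Completing the square, the conditional mean of (I) is at least
$$-\Big\|\frac1{|I_t|}\sum_{t'\in I_t}z_{\pi(t')}-\bar z\Big\|^2.$$
By Lemma A.1, these terms sum to at least $-24(1+\log T)$ in expectation.

Term (II) is always non-negative. For $t\le T_0$, condition on $s$, on $\pi$, on the learner's randomness, and on all bits of $x$ except $x_{s,\pi(t)}$. All earlier indices belong to $E_s$, so no earlier loss depends on this bit, and the learner's point is fixed. It lies in the support of at most one bump, say that of $y$. This bump is present in the current loss only if $y_{s,\pi(t)}=x_{s,\pi(t)}$, which has probability $1/2$. So (II) has mean at least $\beta/2$.

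Summing over the rounds,
$$\mathbb E[\mathrm{regret}_T]\ge\frac{T_0\beta}2-C\log T\ge\frac{c\,T\rho^{2r}}{\kappa^7m}-C\log T.$$
We have $\rho^{2r}\ge e^{-4\varepsilon r}\ge Q^{-4\varepsilon}\ge c\,\eta^{16\varepsilon}$. Together with (11), this gives the claimed bound on average over $x$, and hence for some fixed $x$. ∎

### A.5. Proof of Corollary 3.3

Let $\mu$ be the order of Theorem 3.2 for $\eta=T^{-3k-1}$. We correct it to an exactly $k$-wise uniform order. That this can be done through representation theory is due to Alon and Lovett (2013). We include the short argument.

Let $\varrho$ be the permutation representation of the symmetric group on $k$-tuples of distinct indices, of dimension $M\le T^k$. Let $\mathcal U$ be the uniform order. Each column of $\mathbb E_\mu\varrho-\mathbb E_{\mathcal U}\varrho$ has $\ell_1$-norm at most $2\eta$, so its spectral norm is at most $2\eta\sqrt M$.

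Let $\sigma$ range over the distinct nontrivial irreducible constituents of $\varrho$, taken real orthogonal, with dimensions $d_\sigma$. The matrices $A_\sigma=\mathbb E_\mu\sigma$ obey the same norm bound. Define
$$h(\pi)=\sum_\sigma d_\sigma\operatorname{Tr}\big(A_\sigma^\top\sigma(\pi)\big).$$
Since $\sum_\sigma d_\sigma\le M$, we have $|h|\le2\eta M^{5/2}\le1/T$. Schur orthogonality gives $\mathbb E_{\mathcal U}h=0$ and $\mathbb E_{\mathcal U}[h\sigma]=A_\sigma$. Hence
$$\mu'=\frac{\mu+(1/T-h)\,\mathcal U}{1+1/T}$$
is a probability distribution with $\mathbb E_{\mu'}\varrho=\mathbb E_{\mathcal U}\varrho$. That is, $\mu'$ is $(k,0)$-uniform.

It is within total variation distance $1/T$ of $\mu$. Since $|\mathrm{regret}_T|\le T$, the expected regret changes by at most 2. ∎

### A.6. Proof of Theorem 3.4

Let $w^*$ minimize $F$ on $\mathcal K$, and write $F_n=\frac1n\sum_{t\le n}f_{\pi(t)}$. In round 1 every algorithm plays an arbitrary point, at cost at most 1.

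**(a)** In round $t$, use only the first $n=\min\{t,k\}-1$ losses. Following the resampling idea of Sherman et al. (2021), generate $n$ samples from them. When $j$ distinct indices have been used, repeat a uniformly chosen one with probability $j/T$, and otherwise take the next unused index. Play the output $w_t$ of Fact 2.4 on these samples.

Suppose first that the order is uniform. Then the samples are independent and uniform on $[T]$, so $\mathbb E[F(w_t)-F(w^*)]\le2\kappa/(n+1)$. Given the first $n$ indices, $\pi(t)$ is uniform on the other $T-n$. Let $\bar g$ be the mean of $\nabla f_i(w^*)$ over those indices. By smoothness,
$$\mathbb E[f_{\pi(t)}(w_t)-f_{\pi(t)}(w^*)]\le\mathbb E\Big[\langle\nabla F(w^*),w_t-w^*\rangle+\|w_t-w^*\|^2+\tfrac12\|\bar g-\nabla F(w^*)\|^2\Big].$$
By optimality of $w^*$ and strong convexity, the first two terms sum to at most $2\kappa(F(w_t)-F(w^*))$. With Lemma A.1, the right side is at most
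$$\frac{4\kappa^2}{\min\{t,k\}}+\frac6{T-t+1}.$$

The quantity on the left involves at most $k$ rounds, and its integrand lies in $[-1,1]$. A $(k,\eta)$-uniform order therefore increases it by at most $2\eta$. Summing over $t$ proves (a).

**(b)** Let $\tau=1/\sqrt\kappa$. From a fixed $x_0=v_0\in\mathcal K$, consider the following standard form of acceleration (Nesterov, 2004; Tseng, 2008), in which $\Pi_{\mathcal K}$ is the Euclidean projection:
$$y_j=\frac{x_j+\tau v_j}{1+\tau},\qquad q_j=(1-\tau)v_j+\tau y_j,$$
$$v_{j+1}=\Pi_{\mathcal K}\big(q_j-\nabla F(y_j)/\tau\big),\qquad x_{j+1}=(1-\tau)x_j+\tau v_{j+1}.$$

We recall why it converges. Let $l$ be the linearization of $F$ at $y_j$. We have $x_{j+1}-y_j=\tau(v_{j+1}-q_j)$, and $v_{j+1}$ minimizes $\tau l(v)+\frac{\tau^2}2\|v-q_j\|^2$ on $\mathcal K$. Smoothness then gives
$$F(x_{j+1})\le(1-\tau)l(x_j)+\tau l(w^*)+\tfrac{\tau^2}2\|w^*-q_j\|^2-\tfrac{\tau^2}2\|w^*-v_{j+1}\|^2.$$
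Use $l(x_j)\le F(x_j)$, the bound $l(w^*)\le F(w^*)-\frac{\tau^2}2\|w^*-y_j\|^2$, and convexity of the squared norm. These show that $F(x_j)-F(w^*)+\frac{\tau^2}2\|v_j-w^*\|^2$ shrinks by a factor $1-\tau$ per step. Consequently
$$\|x_j-w^*\|^2\le3\kappa e^{-\tau j}.$$

In round $n+1$, run the same recursion with $F_n$ in place of $F$, marking its iterates with hats. Play $\hat x_J$ for $J=\lfloor\frac14\log_7n\rfloor$. Put
$$e_j=\|\hat x_j-x_j\|+\tau\|\hat v_j-v_j\|,\qquad\nu_j=\|\nabla F_n(y_j)-\nabla F(y_j)\|.$$
We have $\|\hat y_j-y_j\|\le e_j$. Since $\nabla F_n$ is 1-Lipschitz, $\tau\|\hat v_{j+1}-v_{j+1}\|\le3e_j+\nu_j$, and so $e_{j+1}\le7e_j+2\nu_j$.

The points $y_j$ do not depend on $\pi$, so Lemma A.1 gives $\mathbb E\nu_j\le\sqrt{12/n}$. Hence $\mathbb Ee_J\le Cn^{-1/4}$, and
$$\mathbb E\|\hat x_J-w^*\|\le C\sqrt\kappa\,n^{-c/\sqrt\kappa}.$$
The losses are 1-Lipschitz, so summing over $n$ proves (b).

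**(c)** Let $J=\lceil\kappa\log T\rceil$. For $n=1,2,4,\dots$, take $J+1$ projected gradient steps of size 1 on $F_n$ from a fixed point, giving iterates $\hat x_j$. Play $w=\hat x_{J+1}$ in rounds $n+1,\dots,\min\{2n,T\}$.

Let $x_j$ be the corresponding iterates for $F$. The step on $F$ contracts distances by a factor $1-1/\kappa$. The step on $F_n$ is non-expansive, because $0\preceq\nabla^2F_n\preceq I$ along $\mathcal K$. So both $\hat x_J$ and $w$ are within distance
$$\Delta:=\frac1T+\sum_{j\le J}\|\nabla F_n(x_j)-\nabla F(x_j)\|$$
of $w^*$. Lemma A.1 gives $\mathbb E\Delta^2\le C\kappa^2\log^2T/n$.

The last projection satisfies $\langle\nabla F_n(\hat x_J)+w-\hat x_J,\ w-w^*\rangle\le0$. It follows that $\langle\nabla F_n(w^*),w-w^*\rangle\le3\Delta^2$.

Let $n'\le n$ be the number of rounds in which $w$ is played, and let $\bar g$ be the mean gradient at $w^*$ over those rounds. By smoothness, their regret is at most
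$$n'\big(\langle\bar g,w-w^*\rangle+\tfrac12\Delta^2\big)\le n'\big(4\Delta^2+\tfrac12\|\bar g-\nabla F_n(w^*)\|^2\big).$$
By Lemma A.1, this has expectation at most $C\kappa^2\log^2T$. Summing over the $O(\log T)$ values of $n$ proves (c). ∎
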